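# On the Boundary Term of Zero Error Rates of Multilevel Channels with a Perfect Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether zero error codes can profit from the extreme levels of a multilevel alphabet. A transmitted symbol is a $d$-tuple over $\{0,\dots,n-1\}$, with $d\ge2$ fixed and $n\to\infty$. The channel adds an error from a fixed finite set $T\subset\mathbb Z^d$, which is assumed to have a perfect code in $\mathbb Z^d$. Truncating a perfect code gives at least $n^d/|T|$ codewords. We prove that this number is optimal up to $o(n^{d-1})$ if and only if every perfect code has density $1/|T|$ in every coordinate hyperplane. Under this condition, the best zero error rate at any block length $o(n)$ is $d\log_2n-\log_2|T|+o(1/n)$, and we also determine the second term of the corresponding covering number. The Nearest Neighbor Error (NNE) channel satisfies the condition for every $d\ge2$. The $1/n$ term of the capacity itself, where the block length is unrestricted, remains open.

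## I. Introduction

Shannon [1] expressed the zero error capacity of a channel through the independence numbers of the strong powers of its confusion graph. These numbers are rarely known. They are usually bounded from below by a construction and from above by linear or semidefinite programming [1], [2].

Nakano and Wadayama [3] took this approach to the NNE channel, in which at most one of $d$ cells with $n$ levels moves to an adjacent level. A truncated perfect Lee code and a linear programming bound led them to the zero error capacity
$$d\log_2n-\log_2(2d+1)+O(1/n).$$
The error term comes from the symbols containing an extreme level. These have fewer possible outputs, and a truncated code makes no use of this fact. *Can a better code use it to gain order $n^{d-1}$ codewords?* The same question can be asked for any error set with a perfect code.

Fractional sphere packing [4] suggests that the answer is yes. Give each point the weight $1/(2d+1)$, add a small $\eta>0$ on one face of the cube, and subtract $\eta/(2d-1)$ on the next layer. Away from the edges every error ball still has weight at most one, and the total has grown by order $n^{d-1}$.

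The closest earlier results concern the plane. For the NNE graph with $d=2$, Fisher [5] showed that the independence number is $\lceil n^2/5\rceil$ for large $n$. For covering, Guichard [6] and Gonçalves et al. [7] bounded the loss along the border by computer; the domination number of a large $n\times n$ grid is $\lfloor (n+2)^2/5\rfloor-4$ [7]. We know of no published determination of either second term for $d\ge3$. One difficulty is that perfect Lee codes need not be periodic when $2d+1$ is composite [8]. Some other error sets have perfect codes but no periodic one [9].

In this paper, we treat every finite error set that has a perfect code, in every dimension $d\ge2$. We show that if no perfect code is denser than average on a coordinate hyperplane, then the boundary gives no gain of order $1/n$ in rate at any block length $o(n)$. This condition is also necessary. It holds for the NNE channel, so the answer to the question above is no. The same proof shows that the $d$-dimensional grid has domination number $(n^d+2dn^{d-1})/(2d+1)+o(n^{d-1})$.

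The proof starts from the algebraic theory of exact tilings [10]–[13]. The new step is a rigidity theorem for almost perfect codes in a half-space. It combines a conservation law with the multiple recurrence theorem of Furstenberg and Katznelson [14].

Section II gives definitions and basic facts. Section III proves the bounds and ends with the main theorem.

## II. Preliminaries

Fix $d\ge2$ and a finite set $T\subset\mathbb Z^d$ with $|T|\ge2$. Implied constants may depend on $T$. Write $[n]=\{0,\dots,n-1\}$ and $\rho=1/|T|$. Let $e_1,\dots,e_d$ be the unit vectors, and put $e=e_d$. The set $\{x:x_d=j\}$ is called *layer* $j$.

### A. Confusion graph and zero error rates

**Definition 1.** The graph $G_{T,n}$ has vertex set $[n]^d$. Distinct vertices $x,x'$ are adjacent if $(x+T)\cap(x'+T)\neq\emptyset$. The zero error rate at block length $k$ is
$$R_k(T,n)=\frac1k\log_2\alpha(G_{T,n}^k),$$
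where $\alpha$ is the independence number and $G^k$ is the strong power. The *covering number* $\kappa(T,n)$ is the least number of translates of $T$ that cover $[n]^d$.

For $T_{\rm NNE}=\{0,\pm e_1,\dots,\pm e_d\}$, adjacency means $L_1$ distance at most $2$. This is the confusion graph of the NNE channel [3, Lemma 15].

Translating $T$ changes none of these quantities. We therefore assume $\min_{t\in T}t_i=0$ for all $i$, and put
$$D_i=\max_{t\in T}t_i,\qquad \sigma=\sum_{i=1}^dD_i,\qquad T_a=\{t\in T:t_d=a\},\qquad \bar t=\rho\sum_{t\in T}t_d .$$

### B. Perfect codes

**Definition 2.** A set $C\subset\mathbb Z^d$ is a *perfect code* if the sets $c+T$, $c\in C$, partition $\mathbb Z^d$. The set $T$ is *balanced in direction* $i$ if every perfect code $C$ satisfies
$$\lim_{m\to\infty}m^{1-d}\,\bigl|\{x\in C\cap[m]^d:x_i=0\}\bigr|=\rho .$$
It is *balanced* if this holds for all $i$.

From now on, $T$ is assumed to have a perfect code.

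Let $\tau_zu(x)=u(x+z)$. The finite real linear combinations of these shifts form a Laurent polynomial ring $\mathcal R$, which contains
$$A=\sum_{t\in T}\tau_{-t},\qquad A^*=\sum_{t\in T}\tau_t,\qquad A_a=\sum_{t\in T_a}\tau_{-t},\qquad B=\sum_a aA_a .$$
The indicator functions of perfect codes form the compact, translation invariant set
$$\mathcal P=\{g\in\{0,1\}^{\mathbb Z^d}:Ag=1\}.$$
For $g\in\mathcal P$, the value $Bg(y)$ is the last coordinate of the error that the decoder assigns to $y$. In particular, $A_ag=\mathbb I[Bg=a]$.

The following dilation lemma goes back to Tijdeman [10] and Szegedy [11].

**Theorem 3** ([13, Lemma 3.1(ii)]). Let $q$ be the product of the primes not exceeding $|T|$. Then $\sum_{t\in T}\tau_{-(1+qr)t}\,g=1$ for all $g\in\mathcal P$ and all integers $r\ge0$.

Part (i) of the next lemma is known [11]. Part (ii) is a layer-by-layer variant of the annihilation and slicing arguments of [12], [13].

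**Lemma 4.**

(i) Every $g\in\mathcal P$ satisfies $A^*g=1$.

(ii) There are vectors $p_1,\dots,p_s\in\mathbb Z^d$, $s\ge1$, with a common last coordinate $Q\ge1$, such that $\prod_i(1-\tau_{p_i})A_ag=0$ for all $g\in\mathcal P$ and all $a$.

*Proof.* (i) If $x+t$ and $x+t'$ were distinct codewords with $t,t'\in T$, then $x+t+t'$ would be covered twice. Hence $A^*g\le1$. The identity $AA^*g=A^*1=|T|$ forces equality.

(ii) Put $X_t=\tau_{-qt}$ and $g_t=\tau_{-t}(g-\rho)$. Theorem 3 says that $\sum_tX_t^rg_t=0$ for all $r\ge0$. Hence $\sum_t\Phi(X_t)g_t=0$ for every $\Phi\in\mathcal R[X]$. Let
$$\Delta=(1-\tau_e)\prod_{t,t'\in T,\ t_d>t'_d}(1-\tau_{q(t-t')}).$$
If $t_d\ne t'_d$, then $X_t-X_{t'}$ is a unit of $\mathcal R[\Delta^{-1}]$. Over this ring, the polynomials $\prod_{t\in T_a}(X-X_t)$ are therefore pairwise comaximal.

Apply the Chinese remainder theorem and clear denominators. We obtain $m\ge1$ and $\Phi_a\in\mathcal R[X]$ such that $\Phi_a(X_t)=\Delta^m\,\mathbb I[t_d=a]$. Thus
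$$\Delta^mA_ag=\Delta^mA_a(g-\rho)=\sum_t\Phi_a(X_t)g_t=0 .$$
The operator $\Delta^m$ is a product of factors $1-\tau_p$ in which $p$ has positive last coordinate. Since $1-\tau_p$ divides $1-\tau_{lp}$, we may replace these vectors by multiples having a common last coordinate. ∎

**Lemma 5.** For every finite $\Lambda\subset\mathbb Z^d$ there is $\ell$ with the following property. If $f\in\{0,1\}^{\mathbb Z^d}$ satisfies $Af=1$ on $[-\ell,\ell]^d$, then $f$ agrees on $\Lambda$ with a member of $\mathcal P$.

*Proof.* Otherwise, counterexamples with $\ell\to\infty$ have a convergent subsequence. Its limit belongs to $\mathcal P$ and agrees on $\Lambda$ with its late terms, a contradiction. ∎

### C. Random codes

**Definition 6.** Let the group $H=\mathbb Z^{d-1}\times\{0\}$ act on a probability space by measure preserving maps $\theta^z$. A *field* is a uniformly bounded family of real random variables $u(x)$, $x\in\mathbb Z^d$, with $u(x+z)=u(x)\circ\theta^z$ for $z\in H$. A *random code* is a $\{0,1\}$-valued field. It is *perfect* if it belongs to $\mathcal P$ almost surely.

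Identities between fields are understood almost surely. We write
$$\langle u,v\rangle_j=\mathbb E[u(je)v(je)],\qquad |u|_j=\mathbb E|u(je)|,$$
$$\langle u,v\rangle_{(N)}=\frac1N\sum_{N\le j<2N}\langle u,v\rangle_j,\qquad \|u\|_{(N)}^2=\langle u,u\rangle_{(N)} .$$
A field is *summable* if $\sum_{j\ge0}|u|_j<\infty$.

**Theorem 7** ([14]). Let $\theta_1,\dots,\theta_s$ be commuting measure preserving maps of a probability space, and let $\mathbb P(E)>0$. Then
$$\liminf_{M\to\infty}\frac1M\sum_{r=1}^M\mathbb P(\theta_1^{-r}E\cap\dots\cap\theta_s^{-r}E)>0 .$$

**Lemma 8.** For a random perfect code $g$, the sequence $w_j=\mathbb Eg(je)$ has period $Q$ and satisfies $\sum_{t\in T}w_{j-t_d}=1$. The set $T$ is balanced in direction $d$ if and only if $w\equiv\rho$ for every such $g$.

*Proof.* The equation is the expectation of $Ag=1$. By Lemma 4(ii) with $a=0$, the $s$-th difference of $w$ with step $Q$ vanishes. On each residue class modulo $Q$, the sequence is thus a bounded polynomial, hence constant.

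If $T$ is balanced in direction $d$, then bounded convergence, applied to averages over a layer, gives $w\equiv\rho$.

If it is not, the densities in Definition 2 tend, for some $C$ and along a subsequence, to a number different from $\rho$. Shift $C$ by $-z$, with $z$ uniform in $[m]^{d-1}\times\{0\}$. A weak limit of the resulting distributions along that subsequence is an $H$-invariant measure on $\mathcal P$ with $w_0\neq\rho$. ∎

## III. Upper and Lower Bounds on Zero Error Rates

### A. Lower bound

The lower bound is the averaging argument of [3, Lemma 17].

**Lemma 9.** We have $\alpha(G_{T,n}^k)\ge(\rho n^d)^k$ and $\kappa(T,n)\le\rho\prod_i(n+D_i)$.

*Proof.* A perfect code has density $\rho$. Some translate therefore has at least $\rho n^d$ points in $[n]^d$. These points form an independent set, and we take its $k$-th Cartesian power.

Likewise, some translate has at most $\rho\prod_i(n+D_i)$ points in $\prod_i[-D_i,n-1]$. The translates of $T$ by these points cover $[n]^d$. ∎

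### B. Almost perfect codes in a half-space

In this subsection, we show that a random code with summable defects decodes the last coordinate asymptotically as a perfect code does. We begin with a discrete Green identity. For fields $u,v$, define the *flux*
$$J_j(u,v)=\sum_{t\in T}\sum_{l=1}^{t_d}\langle\tau_{-t}u,v\rangle_{j+l}.$$

**Lemma 10.** The flux satisfies
$$J_j(u,v)-J_{j-1}(u,v)=\langle u,A^*v\rangle_j-\langle Au,v\rangle_j, \tag{1}$$
$$\frac1N\sum_{N\le j<2N}J_j(u,v)=\langle Bu,v\rangle_{(N)}+O\!\left(\frac{\|u\|_\infty\|v\|_\infty}{N}\right). \tag{2}$$

*Proof.* The term $t$ contributes $\langle\tau_{-t}u,v\rangle_{j+t_d}-\langle\tau_{-t}u,v\rangle_j$ to the left side of (1). By $H$-invariance, the first of these equals $\langle u,\tau_tv\rangle_j$. Summing over $t$ gives (1).

For (2), shifting the range of $j$ by $l\le D_d$ changes only boundedly many terms, and the term $t$ occurs $t_d$ times. ∎

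Perfect codes can be decomposed into singly periodic functions by averaging [12], [13, Theorem 1.7]. Defects would normally spoil long averages. The next lemma uses the flux to control the error uniformly in the length of the average.

**Lemma 11.** Let $f$ be a random code such that $Af-1$ is summable. There are fields $\phi_1,\dots,\phi_s$ with $\tau_{p_i}\phi_i=\phi_i$ and
$$\Bigl\|Bf-\sum_i\phi_i\Bigr\|_{(N)}\to0\qquad(N\to\infty).$$

*Proof.* Suppose that $P\in\mathcal R$ and $c\in\mathbb R$ satisfy $Pg=c$ for all $g\in\mathcal P$. By Lemma 5, $Pf-c$ vanishes at $x$ unless the integer valued field $Af-1$ is nonzero within a bounded distance of $x$. Therefore
$$Pf-c\ \text{ is summable.} \tag{3}$$

Put $u=f-\rho$ and $U=Bu$. By (3) and Lemma 4(i), both $Au$ and $A^*U$ are summable. Let $z,z'$ have nonnegative last coordinates. By (1), the increment of $J_j(\tau_zu,\tau_{z'}U)$ at $j$ is
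$$O\bigl(|A^*U|_{j+z'_d}+|Au|_{j+z_d}\bigr).$$
The total variation over $j\ge N$ is thus bounded by the tail of a convergent series, uniformly in $z$ and $z'$. By (2), there are numbers $\varepsilon_N\to0$, independent of $z$ and $z'$, such that
$$\bigl|\langle\tau_zU,\tau_{z'}U\rangle_{(N)}-\langle\tau_zU,\tau_{z'}U\rangle_{(N')}\bigr|\le\varepsilon_N\qquad(N'\ge N). \tag{4}$$

Define
$$M_{i,m}=\frac1m\sum_{r=0}^{m-1}\tau_{rp_i},\qquad \Pi_m=\prod_{i=1}^s(1-M_{i,m}).$$
The operator $\Pi_m$ involves only shifts with nonnegative last coordinate. The absolute values of its coefficients sum to at most $2^s$. It also annihilates constants, so $\Pi_mU=\Pi_mBf$. Hence (4) gives
$$\|\Pi_mBf\|_{(N)}^2\le\|\Pi_mBf\|_{(N')}^2+4^s\varepsilon_N .$$
Since $\prod_i(1-\tau_{p_i})$ divides $\Pi_m$, the field $\Pi_mBf$ is summable by Lemma 4(ii) and (3). Letting $N'\to\infty$ with $m$ fixed, we obtain
$$\|\Pi_mBf\|_{(N)}^2\le4^s\varepsilon_N\qquad\text{for all }m\text{ and }N. \tag{5}$$

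We can write $\Pi_mBf=Bf-\sum_i\phi_{i,m}$, where
$$\phi_{i,m}=M_{i,m}\prod_{l<i}(1-M_{l,m})\,Bf .$$
These fields are bounded uniformly in $m$, and $\|\tau_{p_i}\phi_{i,m}-\phi_{i,m}\|_\infty=O(1/m)$. Choose a subsequence of $m$ along which every $\phi_{i,m}(x)$ converges weakly in $L^2$. The limits form fields $\phi_i$ with period $p_i$. By weak lower semicontinuity of the norm, (5) gives $\|Bf-\sum_i\phi_i\|^2_{(N)}\le4^s\varepsilon_N$. ∎

The sum $\sum_i\phi_i$ is defined on all of $\mathbb Z^d$, but so far it is known to resemble a decoder only on high layers. Multiple recurrence transfers this information to every layer.

**Theorem 12.** Let $f$ be a random code such that $Af-1$ is summable. There is a field $F$ with $\|Bf-F\|_{(N)}\to0$ that almost surely belongs to $\mathcal K=\{Bg:g\in\mathcal P\}$.

*Proof.* Take $F=\sum_i\phi_i$ from Lemma 11. For finite $\Lambda\subset\mathbb Z^d$, put
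$$\operatorname{dist}_\Lambda(u)=\min_{K\in\mathcal K}\max_{x\in\Lambda}|u(x)-K(x)| .$$
Suppose that $F\notin\mathcal K$ with positive probability. Since $\mathcal K$ is compact, there are $\Lambda$ and $\delta>0$ with $\mathbb P(\operatorname{dist}_\Lambda(F)>3\delta)>0$.

Divide this event into finitely many parts according to the approximate values of the $\phi_i$ on $\Lambda$. We obtain an event $E$ of positive probability and functions $c_i:\Lambda\to\mathbb R$ such that
$$|\phi_i(x)-c_i(x)|\le\delta/s\ \text{ on }E\text{ for all }i\text{ and }x\in\Lambda,\qquad \operatorname{dist}_\Lambda\Bigl(\sum_ic_i\Bigr)>2\delta .$$

Write $Qe=p_i+z^{(i)}$ with $z^{(i)}\in H$, and let $\theta_i=\theta^{z^{(i)}}$. Periodicity gives $\phi_i(x+rQe)=\phi_i(x)\circ\theta_i^r$. Consequently, $\operatorname{dist}_\Lambda(\tau_{rQe}F)>\delta$ on the event $\bigcap_i\theta_i^{-r}E$. Theorem 7 implies
$$\liminf_{M\to\infty}\frac1M\sum_{r=1}^M\mathbb E\operatorname{dist}_\Lambda(\tau_{rQe}F)>0 . \tag{6}$$

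On the other hand,
$$\mathbb E\operatorname{dist}_\Lambda(\tau_{je}F)\le\mathbb E\operatorname{dist}_\Lambda(\tau_{je}Bf)+\sum_{x\in\Lambda}|Bf-F|_{j+x_d}.$$
The first term on the right tends to zero as $j\to\infty$, by Lemma 5 applied to $\Lambda-T$. The second has Cesàro mean zero, by Lemma 11 and the Cauchy–Schwarz inequality. The left side is nonnegative, so its Cesàro mean along the multiples of $Q$ is also zero. This contradicts (6). ∎

### C. Upper bound

We now show that every packing or covering wastes a definite volume near a flat boundary.

**Theorem 13.** Let $T$ be balanced in direction $d$, and let $f$ be a random code vanishing on the negative layers. Put $\chi(x)=\mathbb I[x_d\ge D_d]$.

(i) If $Af\le1$, then $\sum_{j\ge0}|1-Af|_j\ge\bar t$.

(ii) If $Af\ge\chi$, then $\sum_{j\ge0}|Af-\chi|_j\ge D_d-\bar t$.

Moreover, for each $\varepsilon>0$ there is $L$, independent of $f$, such that the sums over $0\le j<L$ are at least $\bar t-\varepsilon$ and $D_d-\bar t-\varepsilon$, respectively.

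*Proof.* We may assume that the sum in question is finite, so that Theorem 12 provides $F$. Almost surely, there is $g\in\mathcal P$ with $\mathbb I[F=b]=A_bg$ for all $b$. Averaging over a layer and using balance and bounded convergence, we get
$$\mathbb P(F(je)=b)=\rho|T_b|\qquad\text{for all }j,b. \tag{7}$$

For $a\in\{0,D_d\}$, consider the field
$$v=\frac{\mathbb I[F=a]}{|T_a|}-\rho .$$
By Lemma 4(i) and (7), it satisfies
$$-v\le\rho,\qquad A^*v=0,\qquad \langle1,v\rangle_j=0,\qquad\langle F,v\rangle_j=\rho(a-\bar t).$$

Since $f$ vanishes on the negative layers, $J_{-1}(f,v)=0$. Equation (1) then gives $J_j(f,v)=-\sum_{i=0}^j\langle Af,v\rangle_i$. This converges as $j\to\infty$, because $\langle Af,v\rangle_i=\langle Af-1,v\rangle_i$. By (2) and Theorem 12,
$$-\sum_{j\ge0}\langle Af,v\rangle_j=\lim_{N\to\infty}\langle Bf,v\rangle_{(N)}=\lim_{N\to\infty}\langle F,v\rangle_{(N)}=\rho(a-\bar t).$$
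In case (i), the choice $a=0$ yields
$$\rho\bar t=\sum_{j\ge0}\langle1-Af,-v\rangle_j\le\rho\sum_{j\ge0}|1-Af|_j .$$
In case (ii), $\chi$ is constant on each layer, and the choice $a=D_d$ yields
$$\rho(D_d-\bar t)=\sum_{j\ge0}\langle Af-\chi,-v\rangle_j\le\rho\sum_{j\ge0}|Af-\chi|_j .$$

Finally, suppose that the last assertion fails for some $\varepsilon$ and arbitrarily large $L$. Take a weak limit of the distributions of the counterexamples on $\{0,1\}^{\mathbb Z^d}$. The hypotheses pass to the limit, and each partial sum is continuous in the distribution. The limit violates (i) or (ii). ∎

We next add up the waste along the faces of the cube, as is done for the planar grid in [6], [7].

**Lemma 14.** Let $T$ be balanced and $\varepsilon>0$. There is $L$ such that the following hold for all large $n$, where
$$Y=\prod_i[n+D_i],\qquad Y^\circ=\prod_i\{L,\dots,n+D_i-L-1\}.$$

(i) For every independent set $C$ of $G_{T,n}$, at least $(\sigma-\varepsilon)n^{d-1}$ points of $Y\setminus Y^\circ$ lie outside $C+T$.

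(ii) $|T|\,\kappa(T,n)\ge n^d+(\sigma-\varepsilon)n^{d-1}$.

*Proof.* Each of the $2d$ faces becomes the bottom face after we permute the coordinates and possibly reverse the last one. Balance in that direction is preserved, and reversal replaces $\bar t$ by $D_d-\bar t$. Choose $L$ from Theorem 13 for all faces, with $\varepsilon'=\varepsilon/(4d)$ in place of $\varepsilon$, and let $n>2L$.

(i) We have $C+T\subset Y$. Repeat $C$ with period $n+D_i$ in each direction $i<d$, and shift it by an element of $H$ chosen uniformly modulo these periods. This is a random code with $Af\le1$. By Theorem 13, the bottom $L$ layers of $Y$ contain at least $(\bar t-\varepsilon')n^{d-1}$ uncovered points.

The two slabs of thickness $L$ perpendicular to $e_i$ therefore contain at least $(D_i-2\varepsilon')n^{d-1}$ uncovered points together. The $2d$ slabs overlap in $O_L(n^{d-2})$ points. Summing over $i$ proves (i).

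(ii) Let $C+T$ be a smallest covering of $Y'=[n]^d+(D_1,\dots,D_d)$. Then $C\subset Y$. The excess $h=A\mathbb I_C-\mathbb I_{Y'}$ takes values in $[0,|T|]$, is supported in $\prod_i[n+2D_i]$, and has total sum $|T||C|-n^d$.

Take the union of the translates of $C$ by $nH$, add all points with $x_d\ge L$, and shift by a uniform element of $H/nH$. The resulting random code satisfies $Af\ge\chi$. The added points do not affect layers $j<L$, so on these layers
$$|Af-\chi|_j\le n^{1-d}\sum_{y_d=j}h(y).$$
By Theorem 13, the sum of $h$ over the bottom $L$ layers is at least $(D_d-\bar t-\varepsilon')n^{d-1}$. Summing over the faces as in (i) proves (ii). ∎

The unused outputs persist when the channel is used several times.

**Theorem 15.** Let $T$ be balanced and $0<\varepsilon<1$. For all large $n$ and all $k\le n$,
$$R_k(T,n)\le d\log_2n-\log_2|T|+\frac{\varepsilon}{n\ln2}+O_\varepsilon\!\left(\frac{k}{n^2}\right).$$

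*Proof.* Let $S$ be independent in $G_{T,n}^k$. The sets $x+T^k$, $x\in S$, are disjoint subsets of $Y^k$.

Fix a position $i$, and fix outputs $y^{(l)}\in Y^\circ$ at all positions $l\ne i$. Consider the words $x\in S$ with $y^{(l)}\in x^{(l)}+T$ for all $l\ne i$. Their $i$-th symbols form an independent set of $G_{T,n}$. By Lemma 14(i), at least $(\sigma-\varepsilon)n^{d-1}$ choices of $y^{(i)}\in Y\setminus Y^\circ$ give an output word outside $S+T^k$.

Such an output word determines $i$, its only position outside $Y^\circ$. Hence
$$|T|^k|S|\le|Y|^k-k(\sigma-\varepsilon)n^{d-1}|Y^\circ|^{k-1}.$$
For $k\le n$, we have
$$\left(\frac{|Y|}{n^d}\right)^k\le\exp\frac{k\sigma}n=1+\frac{k\sigma}n+O\!\left(\frac{k^2}{n^2}\right),\qquad \left(\frac{|Y^\circ|}{n^d}\right)^{k-1}\ge1-\frac{2Ldk}n .$$
Thus $|T|^k|S|\le n^{dk}\bigl(1+\varepsilon k/n+O_\varepsilon(k^2/n^2)\bigr)$. Taking logarithms completes the proof. ∎

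### D. Expression of zero error rates without boundary term

We can now prove the main result.

**Theorem 16.** Let $d\ge2$, and let $T\subset\mathbb Z^d$ be a fixed finite set with $|T|\ge2$ that has a perfect code. The following are equivalent, with asymptotics taken as $n\to\infty$.

(a) $T$ is balanced.

(b) $\alpha(G_{T,n})=n^d/|T|+o(n^{d-1})$.

(c) $R_k(T,n)=d\log_2n-\log_2|T|+o(1/n)$ for every sequence of block lengths $k=o(n)$.

(d) $\kappa(T,n)=(n^d+\sigma n^{d-1})/|T|+o(n^{d-1})$.

They hold whenever none of the polynomials $\sum_{t\in T}z^{t_i}$, $1\le i\le d$, vanishes at a root of unity.

*Proof.* Assume (a). Lemma 9 and Theorem 15 give (c), and the case $k=1$ of (c) is (b). Lemmas 9 and 14(ii) give (d).

Assume that (a) fails, say in direction $d$. By Lemma 8, some random perfect code has a nonconstant sequence $w$ with period $Q$ and mean $\rho$. Choose $j,j'$ with $w_{j'}<\rho<w_j$.

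For $n\equiv1\pmod Q$, the expected number of codewords in $[n]^d+je$ is $\rho n^d+(w_j-\rho)n^{d-1}$. Hence (b) fails, and so does (c).

For $n+D_d\equiv1\pmod Q$, the expected number of codewords in $Y+j'e$ is
$$\rho\prod_{i\le d}(n+D_i)-(\rho-w_{j'})\prod_{i<d}(n+D_i).$$
The translates of $T$ by these codewords cover a translate of $[n]^d$. Hence (d) fails.

For the last assertion, Lemma 8 shows that $w-\rho$ is periodic and that $\sum_t(w_{j-t_d}-\rho)=0$. If $\sum_tz^{t_d}$ vanishes at no root of unity, the discrete Fourier transform gives $w\equiv\rho$. The other directions are treated in the same way. ∎

The condition can fail: for $T=\{0,1\}^d$ we have $\alpha(G_{T,n})=\lceil n/2\rceil^d$. It always holds when errors affect a single cell.

**Corollary 17.** Fix $d\ge2$ and a finite nonempty set $\mathcal E\subset\mathbb Z\setminus\{0\}$. If $T=\{0\}\cup\{be_i:b\in\mathcal E,\ 1\le i\le d\}$ has a perfect code, then (a)–(d) hold. In particular, for every $d\ge2$ and $k=o(n)$,
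$$R_k(T_{\rm NNE},n)=d\log_2n-\log_2(2d+1)+o(1/n),$$
and the grid graph on $[n]^d$ has domination number
$$\frac{n^d+2d\,n^{d-1}}{2d+1}+o(n^{d-1}).$$

*Proof.* Up to a power of $z$, each polynomial in Theorem 16 equals $(d-1)|\mathcal E|+1+\sum_{b\in\mathcal E}z^b$. This has no zero with $|z|=1$.

The set $T_{\rm NNE}$ has $\sigma=2d$ and the perfect code $\{x:\sum_i ix_i\equiv0\pmod{2d+1}\}$ [15]. A translate of it centered outside $[n]^d$ meets $[n]^d$ in at most one point, and can be recentered there. Thus $\kappa(T_{\rm NNE},n)$ is the domination number. ∎

## IV. Conclusion

For finite error sets with a perfect code, we characterized when the boundary of the alphabet gives no gain of order $n^{d-1}$ in code size. Such a gain is possible along a sequence of alphabet sizes only if truncated perfect codes already achieve a gain of that order along some sequence. For the NNE channel there is no gain in any dimension $d\ge2$, and no $1/n$ term appears in the rate at block lengths $o(n)$.

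Two limitations remain. The compactness arguments give no explicit rate for the error terms. Also, Theorem 15 controls the $1/n$ term only for $k=o(n)$, so we have not decided whether the zero error capacity of the NNE channel contains such a term. If it does, codes achieving a gain of that order must have block length $\Omega(n)$.
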